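\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\Expect}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\I}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[Inconsistency of Multi-Class AdaBoost]{\bf Neutral Reweighting and the Inconsistency of Multi-Class AdaBoost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove an impossibility theorem for extensions of AdaBoost to $k\ge3$ labels. A boosting algorithm is neutral if the weight of an example depends only on its label and its past forecasts, and not on the names of the labels. AdaBoost and its standard multi-class version, SAMME, are neutral. For exactly optimized decision trees of any fixed size, we construct a noise-free problem on a line on which every neutral algorithm has accuracy at most $1/(k-1)+\eps$, whatever its loss function, step sizes, stopping time and aggregation rule. The constant is sharp. The problem satisfies both iterative weak learnability (Cho and Libgober (2021)) and an edge-over-random condition (Mukherjee and Schapire (2013)). Inconsistency extends to every permutation-closed class of finite VC dimension, on an infinite domain, in which each hypothesis omits some label. For decision stumps, no positive reweighting, neutral or not, makes the plurality vote consistent. In contrast, a version of Cho and Libgober's elimination algorithm is consistent for every distribution, and SAMME becomes consistent once uniform noise is added to the labels.
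\end{abstract}

\maketitle

\section{Introduction}
\label{Introduction}

The Adaptive Boosting (AdaBoost) algorithm of Freund and Schapire (1997) asks little of its weak learner. It reweights the examples according to past mistakes and requests a hypothesis with high weighted accuracy. With two labels, this is enough. If the hypotheses span a rich space and training is stopped at a suitable time, the error converges to the Bayes error (Bartlett and Traskin (2007)). Most extensions to $k\ge3$ labels ask for more. They split the problem into binary problems, or they require the weak learner to minimize a matrix of costs (Schapire and Singer (1999), Mukherjee and Schapire (2013)).

The main exception is SAMME (Zhu, Zou, Rosset and Hastie (2009)), the version of AdaBoost implemented in scikit-learn. It keeps the form of the binary algorithm, and its authors justify it by the Fisher consistency of its loss function. Two objections are known. Mukherjee and Schapire (2013) showed that beating a random guess among $k$ labels is too weak an assumption, using a class in which no combination of hypotheses fits the data. Tewari and Bartlett (2007) observed that scores can approach the infimum of the same loss while ranking the wrong label first. In response to the first objection, Cho and Libgober (2021) required better-than-random accuracy on every subset of labels, which they call iterative weak learnability, and used SAMME only to eliminate labels. Brukhim, Daniely, Mansour and Moran (2023) developed elimination into a general theory for weak learners that receive lists of candidate labels.

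Neither objection tells us what SAMME does when the class is rich and the weak learner returns its best member. The counterexamples of Mukherjee and Schapire and of Brukhim, Daniely, Mansour and Moran use a weak learner that lacks or withholds the needed hypotheses. The lower bound of Brukhim, Hazan, Moran, Mukherjee and Schapire (2021) exploits inexact optimization. The observation of Tewari and Bartlett concerns one loss, and scores that the algorithm need not produce. One could therefore hope that larger trees, smaller steps or a better loss would give a consistent multi-class algorithm of the original form.

This paper shows that they do not. Borrowing a term from social choice (May (1952)), we call a reweighting algorithm \emph{neutral} if the weight of an example is a function of its label and its past forecasts that is unchanged when the labels are renamed. For trees of any fixed size, we construct a noise-free problem on a line on which every neutral algorithm has accuracy at most $1/(k-1)+\eps$, however large the sample and however long the training. A random guess achieves $1/k$. We also show that $1/(k-1)$ can be guaranteed. Thus a neutral algorithm can be relied on to eliminate one label, and no more. AdaBoost succeeds with two labels because eliminating one of them identifies the other.

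The failure is not caused by a weak learning condition: a vote of single threshold classifiers labels our problem perfectly. The cause is a set of $k-1$ hypotheses that disagree everywhere and divide the examples among themselves. A neutral algorithm that has seen only these hypotheses can shift weight only among the $k-1$ parts. For every such shift, one of the same hypotheses is optimal again. The construction applies well beyond trees. With Ramsey's theorem, it covers every permutation-closed class of finite VC dimension in which no hypothesis uses all $k$ labels. A second construction shows that, for decision stumps, giving up neutrality does not help as long as the output is a plurality vote.

These results explain why elimination is useful. We show that a version of the algorithm of Cho and Libgober, which renumbers the labels after each elimination, is consistent for every distribution. We also show that SAMME is consistent if every label has positive probability at every observation. Hence random label noise, which defeats convex boosting over a restricted binary class (Long and Servedio (2010)), rescues multi-class AdaBoost over a rich one.

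Section \ref{Preliminaries} defines the algorithms and gives a small example. Section \ref{Construction} constructs the hard problems and states the main result. Section \ref{Consistency} gives the positive results, which show that the main result is sharp. Section \ref{Conclusion} discusses what remains open.

\section{Preliminaries}
\label{Preliminaries}

\subsection{Basics}

The set of labels is $A=\{1,\ldots,k\}$, and the set of observations is $\cP$. A sample consists of $n$ independent copies $(p_i,y_i)$ of a random pair $(p,y)\in\cP\times A$. Write $\eta_a(p)=\Prob(y=a\mid p)$. The accuracy of a classifier $h$ is $\Prob(h(p)=y)$. Its largest possible value, the Bayes accuracy, is $\Expect\max_a\eta_a(p)$. The distribution is \emph{noise-free} if $y$ is a function of $p$. An algorithm is \emph{consistent} for a distribution if the accuracy of its output converges in probability to the Bayes accuracy as $n\to\infty$.

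Let $\cH$ be a non-empty class of weak hypotheses $h:\cP\to A$. We make two assumptions throughout. First, $\cH$ is closed under permutations of the labels. Second, the sets $\{p\mid h(p)=a\}$ form a class of finite VC dimension, with the usual measurability conditions.

\begin{definition}
In each period $t$, a reweighting algorithm chooses a probability distribution $d_t$ over the sample and receives
\begin{equation}
h_t\in\arg\max_{h\in\cH}\sum_{i=1}^n d_t(i)\,\I(h(p_i)=y_i).
\label{eq: optimal}
\end{equation}
After $T$ periods, it outputs $p\mapsto\phi(h_1(p),\ldots,h_T(p))$ for some $\phi:A^T\to A$. The output is an ensemble if it equals $\arg\max_a\sum_t\alpha_t\I(h_t(p)=a)$ with $\alpha_t\ge0$, where ties go to the smallest label.
\end{definition}

\begin{definition}
A reweighting algorithm is neutral if, in each period,
\[
d_t(i)=w_t\bigl(y_i,h_1(p_i),\ldots,h_{t-1}(p_i)\bigr)
\]
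for a function $w_t:A^t\to[0,\infty)$ whose value does not change when one permutation of $A$ is applied to all of its arguments.
\end{definition}

We impose nothing else. The functions $w_t$ and $\phi$, the horizon $T$ and the choice among maximizers in \eqref{eq: optimal} may depend on the whole sample, on earlier hypotheses and on validation data. In the negative results, they may even depend on the true distribution. Any weight computed from an example's record of correct and incorrect forecasts is neutral. So is any weight computed from a symmetric multi-class loss of the vote totals.

\subsection{Adaptive Boosting Algorithm}
\label{AdaBoost}

For $2\le m\le k$, let $\cH_m$ be the set of hypotheses in $\cH$ with values in $\{1,\ldots,m\}$. A \emph{score} on $m$ labels is a function $\Psi:\cP\to\mathbb R^m$ of the form
\[
\Psi_a(p)=\sum_{t=1}^T\alpha_t\left(\I(h_t(p)=a)-\frac1m\right),\qquad \alpha_t\ge0,\ h_t\in\cH_m.
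\]
Its weight is $\sum_t\alpha_t$. Its coordinates add up to zero.

SAMME on $m$ labels, with learning rate $\nu\in(0,1]$, starts from $\Psi^0=0$ and repeats the following steps.
\begin{enumerate}
\item Set $d_t(i)$ proportional to $\exp(-\Psi^{t-1}_{y_i}(p_i))$.
\item Choose $h_t\in\cH_m$ with the smallest weighted error $\err_t$. If $\err_t=0$, stop and use the score of $h_t$ alone, with weight one.
\item Otherwise, obtain $\Psi^t$ by adding $h_t$ to the score with coefficient
\[
\alpha_t=\nu\log\frac{(m-1)(1-\err_t)}{\err_t}.
\]
\end{enumerate}
Closure under permutations gives $\err_t\le1-1/m$, so that $\alpha_t\ge0$. The final hypothesis selects the label with the highest score. With $m=k$, this is a neutral algorithm. With $m=2$ and $\nu=1$, it is AdaBoost.

A small example shows how it can stall.

\begin{example}\label{ex: cycle}
Let $k=2s\ge4$, $\cP=A$, $y=p$ and $\nu=1$. Each of the first $s$ observations has sample frequency $w$, and each of the others has frequency $w'<w$. Let $\cH$ consist of the trees with at most $s$ leaves.
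\end{example}

A tree is correct on at most $s$ observations, so $h_1(p)=\min(p,s)$. The update leaves total weight $1/k$ on the correctly classified examples. Hence $h_2(p)=\max(p,s+1)$, and the two trees alternate forever. They disagree everywhere, so the vote always equals one of them. For instance, with stumps and the ten observations $1,1,1,2,2,2,3,3,4,4$, training accuracy never exceeds $0.6$.\footnote{Greedy trees of depth $s-1$ grown by the Gini criterion give the same cycle. Since the labels are distinct, a Gini split maximizes the sum, over the two children, of $\sum_p d(p)^2/\sum_p d(p)$, where $d(p)$ is the weight of observation $p$. The unique best split cuts off the outermost heavy observation.}

Here the trees have fewer leaves than there are labels, and the argument uses the particular update of SAMME. The main result needs neither feature.

\subsection{Iterative Weak Learnability}

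Cho and Libgober (2021) call $\cH$ iteratively weakly learnable on a finite set if the following holds for every $A'\subset A$ with $m\ge2$ elements: for every labeling with values in $A'$ and every weighting, some hypothesis with values in $A'$ has accuracy exceeding $1/m$ by a fixed positive amount. Mukherjee and Schapire (2013) show that one of their edge-over-random conditions holds exactly when some vote gives the correct label a strict lead at every example. On a line, both requirements are met by the single threshold classifiers, which assign one label to a half space and one label, possibly the same, to its complement.

\begin{lemma}\label{lm: weak}
Let $p_1<\cdots<p_M$, with $M\ge 2$, have labels $y_1,\ldots,y_M$ in a set $A'$ of $m\ge2$ elements. There is a vote of single threshold classifiers with values in $A'$ and total weight one in which, at each $p_i$, the incorrect labels tie and $y_i$ leads them by at least $1/(mM)$.
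\end{lemma}

\begin{proof}
For each $i<M$, give one vote to the classifier that equals $y_i$ up to $p_i$ and $y_{i+1}$ afterwards. At $p_i$, label $a$ receives $n_a+\I(y_i=a)$ votes, where $n_a$ counts the occurrences of $a$ among $y_2,\ldots,y_{M-1}$. Give the constant classifier $a$ another $\max_bn_b-n_a$ votes. The total is $m\max_bn_b+1\le mM$.
\end{proof}

The correct label has a common share greater than $1/m$ at all observations. Averaging over any weighting gives iterative weak learnability.

\subsection{Sufficiently Rich $\cH$}

The following property describes the classes for which we obtain noise-free counterexamples.

\begin{definition}\label{def: movable}
$\cH$ has movable cuts if there are a line segment in $\cP$, identified with $[0,1]$, labels $\sigma_1,\ldots,\sigma_J$ with $J\ge2$ and $\sigma_i\ne\sigma_{i+1}$, and disjoint non-empty open intervals $W_1<\cdots<W_{J-1}$ in $(0,1)$ such that
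\begin{enumerate}
\item no $h\in\cH$ changes its label more than $J-1$ times along the segment;
\item for every choice of $c_i\in W_i$, some $h\in\cH$ equals $\sigma_i$ on $(c_{i-1},c_i)$ for all $i$, where $c_0=0$ and $c_J=1$.
\end{enumerate}
We call $r=k-\max_i\gcd(|\sigma_{i+1}-\sigma_i|,k)$ the index.
\end{definition}

The index is always at least $k/2$. It equals $k-1$ if $k$ is prime or if $\sigma_i\equiv i\pmod k$. Thus the following classes on $[0,1]^D$ have movable cuts with index $k-1$: single threshold classifiers ($J=2$); trees with at most $J$ leaves, with axis-parallel or oblique splits; such trees of depth at most $\log_2J$; and classifiers that select the largest of $k$ affine functions ($J=k$). In each case, a hypothesis is constant on at most $J$ convex cells, and the cuts on an axis-parallel segment can be placed freely.

The positive results use a different property.

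\begin{definition}
Let $\cP=[0,1]^D$. $\cH$ is sufficiently rich if, for $2\le m\le k$, every continuous $f:\cP\to\mathbb R^m$ whose coordinates add up to zero is a uniform limit of scores.
\end{definition}

\begin{lemma}\label{lm: rich}
$\cH$ is sufficiently rich if it contains all single threshold classifiers, or all axis-parallel trees with at most $D+1$ leaves.
\end{lemma}

\begin{proof}
The scores of the $m$ cyclic relabelings of a hypothesis add up to zero, so scores form a linear space. This space contains $\I_S\cdot(e_a-e_b)$ for every half space $S$ in the first case and every orthant $S$ in the second, where $e_a$ is a unit vector. Linear combinations of indicators of half spaces approximate each function $\exp(\lambda\cdot p)$ uniformly, and these functions have dense span by the Stone--Weierstrass theorem. Indicators of orthants span the step functions on any grid, as in Breiman (2004).
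\end{proof}

\section{Construction of Traps}
\label{Construction}

We first give a condition under which a neutral algorithm can receive only $r$ different hypotheses. We then build a sequence of labels that satisfies it.

\subsection{Preliminaries}

\begin{definition}\label{def: trap}
Hypotheses $g_1,\ldots,g_r\in\cH$ form a trap for a finitely supported distribution if
\begin{enumerate}
\item at each $(p,y)$ in the support, $g_1(p),\ldots,g_r(p)$ are distinct and one of them equals $y$;
\item each $g_j$ has accuracy $1/r$, and every $h\in\cH$ that does not coincide with some $g_j$ on the support has accuracy less than $1/r$.
\end{enumerate}
\end{definition}

The definition involves only the original weights. It nevertheless controls every later period.

\begin{lemma}\label{lm: trap}
If $g_1,\ldots,g_r$ form a trap, there is $\rho>0$ such that the following holds with probability at least $1-e^{-\rho n}$ for all large $n$. Every hypothesis received by any neutral algorithm, in any period, coincides with some $g_j$ on the support.
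\end{lemma}

\begin{proof}
The support has finitely many labelings, so there is $\kappa\in(0,1/r)$ such that all other hypotheses have accuracy at most $1/r-3\kappa$. Suppose that every subset of the support has sample frequency within $\kappa$ of its probability. By Hoeffding's inequality and a union bound, this event has the required probability.

Assume that the claim holds before period $t$. Consider two examples $(p,g_j(p))$ and $(p',g_j(p'))$. By the first condition, some permutation of $A$ sends $g_l(p)$ to $g_l(p')$ for every $l$. It carries the label and past forecasts of one example to those of the other. By neutrality, all examples on which $g_j$ is correct have a common weight $\omega_j$.

Let $\omega=\max_j\omega_j>0$. The $g_j$ attaining this maximum has weighted accuracy at least $n\omega(1/r-\kappa)$. A hypothesis outside the trap has weighted accuracy at most $n\omega(1/r-2\kappa)$, so it does not solve \eqref{eq: optimal}.
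\end{proof}

Because of this gap, the conclusion survives small changes in the probabilities on the support, and small errors in solving \eqref{eq: optimal}.

\subsection{Schedules and Words}
\label{Words}

Consider $r$ \emph{tracks}, which hold distinct labels and change labels one at a time. Formally, a \emph{schedule} is a sequence of injections
\[
\gamma^0,\ldots,\gamma^L:\{1,\ldots,r\}\to A,\qquad L=r(J-1),
\]
in which consecutive injections differ in exactly one coordinate and each coordinate changes exactly $J-1$ times.

Given integers $N_0,\ldots,N_L\ge3$, we turn the schedule into a word over $A$ made of consecutive \emph{zones} $0,\ldots,L$. Zone $\ell$ contains $N_\ell$ copies of the \emph{block} $\gamma^\ell(1)\cdots\gamma^\ell(r)$. If track $j$ moves between $\gamma^{\ell-1}$ and $\gamma^\ell$, we put its old label at the end of zone $\ell-1$ and its new label at the start of zone $\ell$. We call these two letters a \emph{closing marker} and an \emph{opening marker}.

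Let $g_j$ assign the label $\gamma^\ell(j)$ to every position of zone $\ell$. Each letter is matched by exactly one $g_j$. Each $g_j$ matches
\[
V=\sum_{\ell=0}^LN_\ell+2(J-1)
\]
letters, and the word has length $M=rV$.

For example, with $k=3$ and $r=J=2$, one such word is
\[
23\ 23\ 23\ \mathbf 3\ \big|\ \mathbf 1\ 21\ 21\ 21\ \mathbf 2\ \big|\ \mathbf 3\ 31\ 31\ 31 ,
\]
with markers in bold. Here $g_1$ switches from $2$ to $3$ at the second bar, and $g_2$ switches from $3$ to $1$ at the first. Each matches $11$ of the $22$ letters. No other single threshold classifier matches more than $10$.

The blocks penalize a labeling that uses a label held by no track. The markers reward it for changing labels exactly as its track does.

\begin{lemma}\label{lm: word}
A labeling of the positions with at most $J-1$ changes matches at most $V$ letters, with equality only for $g_1,\ldots,g_r$.
\end{lemma}

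\begin{proof}
See Appendix \ref{Counting}.
\end{proof}

\subsection{Neutral Algorithms}

It remains to place the word among the observations so that $\cH$ contains the tracks and contains nothing with more changes.

\begin{theorem}\label{th: main}
Let $k\ge3$ and $\eps>0$. Assume one of the following.
\begin{enumerate}
\item $\cH$ has movable cuts with index $r$. In particular, $r=k-1$ for single threshold classifiers and for trees of any fixed size.
\item $\cP$ is infinite, no hypothesis takes more than $s$ values, where $2\le s<k$, and $r=k+1-s$.
\end{enumerate}
Then there are a finitely supported distribution and $\rho>0$ such that, for all large $n$, with probability at least $1-e^{-\rho n}$, every neutral algorithm satisfies
\begin{equation}
\Prob\bigl(\phi(h_1(p),\ldots,h_T(p))=y\bigr)\le\frac1r+\eps
\qquad\forall T,\ \forall\phi.
\label{eq: main}
\end{equation}
More generally, any list of $c$ labels determined by $h_1(p),\ldots,h_T(p)$ contains $y$ with probability at most $c/r+\eps$.

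In case (1), the distribution is noise-free and uniform over finitely many points of a line. In case (2), its Bayes accuracy is at least $1-\eps$.
\end{theorem}

\begin{proof}
See Appendix \ref{Proof main}.
\end{proof}

In both cases $r\ge2$, so for $\eps<1/4$ no neutral algorithm is consistent. One distribution defeats all of them. For trees, Lemma \ref{lm: weak} shows that this distribution satisfies iterative weak learnability and an edge-over-random condition. Taking $c=k-2$ shows that any attempt to eliminate two labels discards the correct one with probability at least $1/(k-1)-\eps$.

\subsection{Without Neutrality}

An algorithm can leave the trap by concentrating its weights on two named classes, as one-versus-one methods do. We now show that this freedom does not save the plurality vote. A \emph{stump} on $\{0,1\}^D$ assigns one label where a given coordinate equals $1$, and one label, possibly the same, elsewhere.

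\begin{theorem}\label{th: vote}
For every $k\ge3$, there are $D$ and a set of $3k^2-k$ labeled observations in $\{0,1\}^D$ with the following properties.
\begin{enumerate}
\item Some vote of stumps with total weight one gives the correct label a lead of at least $1/(10k)$ at every observation.
\item If each stump in an ensemble maximizes accuracy under some strictly positive weighting, the ensemble misclassifies an observation.
\end{enumerate}
Hence no reweighting algorithm that uses positive weights and outputs an ensemble of stumps is consistent for the uniform distribution on this set.
\end{theorem}

\begin{proof}
See Appendix \ref{Proof vote}.
\end{proof}

\section{Consistency}
\label{Consistency}

The algorithm of Cho and Libgober (2021) avoids both theorems because it changes the labels shown to the weak learner. We study the following version, denoted $\tau_S$. Each observation carries a list of labels, initially $A$. Epoch $i=1,\ldots,k-1$ starts with lists of size $m=k+1-i$ and has three steps.
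\begin{enumerate}
\item Keep the examples whose label is still on their list, and replace each label by its rank in the list.
\item Run SAMME on these $m$ labels for $T_i$ periods. If no example is kept, use the zero score.
\item At each observation, delete the label with the lowest score, breaking ties by a fixed order.
\end{enumerate}
The output is the surviving label. The learning rate may depend on $m$; the coefficient of Cho and Libgober corresponds to $\nu=m/(2(m-1))$. Their algorithm is designed for a finite noise-free set. To allow for noise, we fix the epoch lengths, delete one label at a time, and drop examples whose label was deleted.

In the next theorem, each training length is chosen from $\{1,\ldots,n\}$, jointly across epochs, to maximize accuracy on an independent validation sample of size $n$.

\begin{theorem}\label{th: consistency}
Assume that $\cH$ is sufficiently rich.
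\begin{enumerate}
\item $\tau_S$ is consistent for every distribution.
\item SAMME is consistent for every distribution with $\min_a\eta_a(p)>0$ almost surely.
\item There is a neutral algorithm whose accuracy has lower limit at least $1/(k-1)$, almost surely, for every noise-free distribution.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{Proof consistency}.
\end{proof}

Together with Theorem \ref{th: main}, this determines what neutral reweighting can guarantee.

\begin{corollary}
Let $k\ge3$. Let $\cH$ be the single threshold classifiers on $[0,1]^D$, or the trees with at most $J$ leaves for some $J\ge D+1$.
\begin{enumerate}
\item The largest limiting accuracy that a neutral algorithm can guarantee over all noise-free distributions is exactly $1/(k-1)$.
\item Let $1\le c\le k$. SAMME, or any other neutral algorithm, can be consistent for all distributions with at least $c$ possible labels at each observation only if $c=k$. For $c=k$, SAMME is.
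\item Suppose that each training and validation label is independently replaced, with probability $\theta\in(0,1)$, by a uniformly random label. Then SAMME is consistent for the original distribution, whatever it is.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) combines Theorems \ref{th: main} and \ref{th: consistency}(3).

For (2), the case $c=k$ is Theorem \ref{th: consistency}(2). For $c<k$, take the trap with $r=k-1$ from Appendix \ref{Proof main}. With probability $1/2$, replace the label by a uniformly random element of $\{g_1(p),\ldots,g_r(p)\}$. Against the replacement label, each $g_j$ has accuracy $1/r$ and no classifier does better. Hence Definition \ref{def: trap} and \eqref{eq: main} still hold. There are now $k-1$ possible labels at each observation, and the Bayes accuracy is $1/2+1/(2r)\ge1/r+1/4$.

For (3), the noise makes all conditional probabilities positive and multiplies the excess error of every classifier by $1-\theta$. Apply Theorem \ref{th: consistency}(2).
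\end{proof}

\section{Conclusion}
\label{Conclusion}

With three or more labels, a rich class and an exact weak learner do not suffice for an algorithm of the same form as AdaBoost. Neutral reweighting guarantees the elimination of one label. To guarantee more, an algorithm must do something else, such as single out subsets of labels, change the labels or supply costs. The view of boosting as elimination proposed by Cho and Libgober (2021) therefore describes exactly what this form of boosting can deliver.

Three questions remain. Theorem \ref{th: main} does not cover classes that lack movable cuts and contain hypotheses using all $k$ labels. Apart from Example \ref{ex: cycle}, we have not treated trees grown greedily by an impurity criterion. Finally, Theorem \ref{th: consistency} gives no rate of convergence.

\newpage
\appendix

\section{Proof of Theorem \ref{th: main}}
\label{Proof main}

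\subsection{Counting the Matches}
\label{Counting}

We prove Lemma \ref{lm: word}. Two facts follow from the definition of a schedule. First, a label that occurs in two consecutive zones is held by the same track in both. Second, the label of a closing marker does not occur in the next zone, and the label of an opening marker does not occur in the previous zone.

Let $h$ have at most $J-1$ changes, and let $u_1<\cdots<u_Q$ be the positions at which it matches the word. Add two artificial positions $u_0=0$ and $u_{Q+1}=M+1$, which carry no letter and belong to no block. For a consecutive pair $(u,v)=(u_i,u_{i+1})$, define
\begin{align*}
S(u,v)={}&\I(u\text{ is a closing marker})+\I(v\text{ is an opening marker})\\
&+\I(u,v\text{ lie in one block})-\#\{\text{blocks strictly between }u\text{ and }v\}.
\end{align*}
In the sum of $S$ over consecutive pairs, each matched marker contributes $1$. A block with $x$ matches contributes $x-1$, also when $x=0$. Therefore
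\begin{equation}
Q=\sum_{\ell=0}^LN_\ell+\sum_{i=0}^QS(u_i,u_{i+1}).
\label{eq: count}
\end{equation}

Call a pair a \emph{switch} if both positions carry letters and the letters differ. There are at most $J-1$ switches.

Consider a pair that is not a switch. Its positions are not in one block, because the letters of a block are distinct. If $u$ is a closing marker, the whole next zone lies between $u$ and $v$, either by the second fact or because $v=M+1$. If $v$ is an opening marker, the same holds for the previous zone. In these cases, $S(u,v)\le2-3<0$. Thus $S(u,v)\le0$ for every such pair, with equality only if no block lies between $u$ and $v$.

Consider a switch. Markers do not belong to blocks, so $S(u,v)\le2$. Equality requires a closing marker followed by an opening marker with no block between them. These are the two markers at one boundary between zones.

By \eqref{eq: count}, $Q\le V$. Suppose that $Q=V$. Then there are $J-1$ switches, each at a boundary, and every block contains a match. The switches use up all changes of $h$, so $h$ is constant on each zone. Its value on zone $\ell$ is the label of some track $j_\ell$. If $h$ does not change between zones $\ell-1$ and $\ell$, the first fact gives $j_{\ell-1}=j_\ell$. If it does change, it matches both markers, so $j_{\ell-1}$ and $j_\ell$ both equal the moving track. Hence $h=g_j$ for a single $j$. \qed

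\subsection{From a Word to a Distribution}
\label{Placement}

Suppose that we can assign observations to the positions of the word so that
\begin{enumerate}
\item[(i)] every $h\in\cH$ induces a labeling of the positions with at most $J-1$ changes;
\item[(ii)] each $g_j$ is induced by a member of $\cH$.
\end{enumerate}
Draw a position uniformly, and let $(p,y)$ be its observation and letter. By Lemma \ref{lm: word}, the $g_j$ form a trap. On the event of Lemma \ref{lm: trap}, the vector $(h_1(p),\ldots,h_T(p))$ is therefore constant on each zone. A list of $c$ labels determined by this vector covers at most $c$ letters of each block. There are $2L$ markers, so the list contains $y$ with probability at most
\[
\frac{c\sum_\ell N_\ell+2L}{M}\le\frac cr+\frac{2L}{M}.
\]
Take $N_\ell=3$ for $\ell<L$, and take $N_L$ so large that $2L/M\le\eps$ and that the last zone has probability at least $1-\eps$. It remains to find a schedule and an assignment in each case.

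\subsection{Movable Cuts}

Compute labels modulo $k$. Track $j\in\{1,\ldots,r\}$ will visit the labels $\sigma_1+j,\ldots,\sigma_J+j$. The schedule has $J-1$ phases. In phase $i$, each track moves once, from $\sigma_i+j$ to $\sigma_{i+1}+j$.

Let $\delta=\sigma_{i+1}-\sigma_i$. The destinations are distinct, and the destination of track $j$ can be occupied only by track $j+\delta$ before that track moves. The residues $j+\delta,j+2\delta,\ldots$ run through a full congruence class modulo $\gcd(|\delta|,k)$, and this modulus is at most $k-r$. They therefore reach one of the $k-r$ consecutive residues $r+1,\ldots,k$. Let $x_j\ge1$ be the least integer with $j+x_j\delta\notin\{1,\ldots,r\}$, and move the tracks in increasing order of $x_j$. If $j+\delta$ is a track, then $x_{j+\delta}=x_j-1$, so it moves before $j$. The labels thus stay distinct, and we have a schedule.

Choose $z_1<\cdots<z_L$ with $z_\ell\in W_i$ whenever the $\ell$-th move belongs to phase $i$. Put $z_0=0$ and $z_{L+1}=1$. Place the positions of zone $\ell$, in order, at distinct points of $(z_\ell,z_{\ell+1})$. Property (i) is the first condition of Definition \ref{def: movable}. Each $g_j$ has one cut in each $W_i$ and follows a cyclic relabeling of $\sigma$. Hence (ii) follows from the second condition and closure under permutations. Distinct positions have distinct observations, so the distribution is noise-free.

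\subsection{Hypotheses That Omit a Label}

We use the standard fact that a VC class alternates boundedly often along a homogeneous sequence (see Simon (2015)), and include its proof.

Let $v$ be the VC dimension. Take an infinite sequence of distinct observations, and color each increasing tuple of length $k(v+1)$ by the set of labelings that $\cH$ induces on it. By Ramsey's theorem, there is an infinite subsequence $p_1,p_2,\ldots$ on which all these tuples have one color. Shorter increasing tuples of a common length then also have the same labelings, since we can extend them to the right.

Suppose that some $h$ takes a value $a$ in $v+2$ separate runs along this sequence. Then $\I(h=a)$ reads $1,0,\ldots,1,0$ on some increasing tuple of length $2(v+1)$. Hence every such tuple has this pattern for some hypothesis. For each $i\le v+1$, we may use either $(p_{3i-1},p_{3i})$ or $(p_{3i-2},p_{3i-1})$ as the $i$-th pair of the tuple. The $v+1$ observations $p_{3i-1}$ are therefore shattered, a contradiction.

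Let $J\le k(v+1)$ be the largest number of runs of a hypothesis along the sequence, and let $\sigma_1,\ldots,\sigma_J$ be the labels of the runs of a maximizer. Every relabeling of $\sigma$ by a permutation is induced on every increasing $J$-tuple. A hypothesis that induces it on $J$ consecutive observations has no other change along the sequence, by the maximality of $J$.

Start the tracks at the labels $1,\ldots,r$. The schedule has $r$ phases. In phase $j$, track $j$ makes all of its $J-1$ moves. It follows a relabeling of $\sigma$ that starts at its current label and avoids the labels of the other tracks. This is possible because $\sigma$ uses at most $s=k-(r-1)$ labels.

For $\ell<L$, assign all positions of zone $\ell$ to $p_{\ell+1}$. Assign the positions of zone $L$, in order, to $p_{L+1},p_{L+2},\ldots$. Property (i) follows from the definition of $J$. Each track runs through its $J$ labels on $J$ consecutive observations and has no other change, which gives (ii). The label is a function of the observation on the last zone, so the Bayes accuracy is at least $1-\eps$. \qed

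\section{Proof of Theorem \ref{th: vote}}
\label{Proof vote}

\subsection{Preliminaries}

Class $c\in A$ consists of two \emph{anchors} and the \emph{regular} observations $(c,c',u)$, where $c'\in A\setminus\{c\}$ and $u\in\{1,2,3\}$. All have label $c$. We call $c'$ the \emph{rival} label. A \emph{split} of class $c$ is a non-constant $\{0,1\}$-valued function on its regular observations that depends only on $c'$ or only on $u$.

We embed the observations in $\{0,1\}^D$ using two kinds of coordinates. The \emph{plain} coordinates are all functions that restrict to a split on every class and take different values on the two anchors of every class. In addition, for each ordered pair $a\ne b$ and each choice of splits of classes $a$ and $b$, there is a \emph{decoy} coordinate, defined as follows.
\begin{itemize}
\item On the regular observations of classes $a$ and $b$, it equals the chosen splits. On the other regular observations, it equals $\I(c'=a)$.
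\item It equals $1$ on both anchors of $a$ and $0$ on both anchors of $b$. In every other class, it equals $1$ on the first anchor and $0$ on the second.
\end{itemize}
The associated \emph{decoy stump} forecasts $a$ where this coordinate is $1$, and $b$ elsewhere. Every coordinate of either kind restricts to a split on every class.

\subsection{A Correct Vote}

We mix two random stumps. In both, $(a,b)$ is a uniformly random ordered pair of distinct labels, and the stump forecasts $a$ on $1$ and $b$ on $0$.

The first uses a plain coordinate. Draw $u_0$ uniformly, and choose the splits of classes $a$ and $b$ so that the stump is correct exactly when $u\ne u_0$. On every other class, use a fixed split or its complement according to a fair coin. Orient each pair of anchors by a fair coin. At a regular observation, the correct label has probability $(2/k)(2/3)=4/(3k)$. The other labels are equally likely, so each has probability below $1/k$. The lead is at least $1/(3k)$. At an anchor, all labels tie.

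The second is a fixed decoy stump for $(a,b)$. At an anchor, the correct label has probability $2/k$, and each other label has probability $(k-2)/(k(k-1))<1/k$. At a regular observation, no label has probability above $2/k$.

Give the two random stumps weights $9/10$ and $1/10$. The lead is at least $1/(10k)$ at the anchors, and at least $3/(10k)-2/(10k)$ at the regular observations. This proves (1).

\subsection{Optimal Stumps}

Let $h$ be optimal under a strictly positive weighting. Suppose that it forecasts $a$ on $1$ and $b\ne a$ on $0$. It can be correct only in classes $a$ and $b$. The decoy stump with the same splits on these classes is correct at the same regular observations, and at all four of their anchors. Since $h$ is optimal, it is also correct at these four anchors. Only the decoy coordinates for $(a,b)$ allow this. Hence every optimal stump is constant or a decoy stump.

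Define
\[
R(h)=\sum_{(c,c',u)}\bigl[\I(h(c,c',u)=c)-\I(h(c,c',u)=c')\bigr].
\]
A constant stump has $R(h)=0$. Consider a decoy stump for $(a,b)$. In each of the other $k-2$ classes, it is never correct, and it forecasts the rival at the six regular observations with $c'\in\{a,b\}$. These classes contribute $-6(k-2)$.

If the split of class $a$ depends on $c'$, the stump is correct at no more than $3(k-2)$ regular observations of that class. If it depends on $u$, the stump is correct at no more than $2(k-1)$ of them and forecasts the rival $b$ at least once. The contribution is then at most $2k-3\le3(k-2)$. The same bounds hold for class $b$. Thus $R(h)\le0$.

Let $F_a$ be the vote total of label $a$ in an ensemble of optimal stumps. It follows that $F_c-F_{c'}$ has a non-positive sum over the regular observations. If the ensemble were correct at all of them, each term would be non-negative, and the terms with $c'<c$ would be positive. This contradiction proves (2). The last assertion follows because, almost surely, the sample eventually contains every observation. \qed

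\section{Proof of Theorem \ref{th: consistency}}
\label{Proof consistency}

\subsection{Preliminaries}

Fix $m\ge2$ and $S\ge0$. Let $\Lambda$ be the family of all maps $\lambda$ that assign to $p$ a list of $m$ labels as a function of the values at $p$ of some $S$ hypotheses. If earlier epochs lasted at most $S$ periods in total, the current lists belong to $\Lambda$. We need bounds that are uniform over $\Lambda$, because these lists depend on the sample.

We use two standard consequences of finite VC dimension (see Devroye, Gy\"orfi and Lugosi (1996)).
\begin{enumerate}
\item[(U)] For each fixed $S'$, almost surely, the sample distribution of the vector $(y,h_1(p),\ldots,h_{S'}(p))$ converges to its true distribution in total variation, uniformly over $h_1,\ldots,h_{S'}\in\cH$.
\item[(N)] For each $\kappa>0$, there is a finite subset of $\cH$ such that every $h\in\cH$ differs from one of its members with probability at most $\kappa$.
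\end{enumerate}
There are finitely many maps from $A^S$ to lists, so (N) also holds for $\Lambda$.

Let $\lambda_j(p)$ be the $j$-th smallest label on the list, and let $q_j^\lambda(p)=\eta_{\lambda_j(p)}(p)$. For $f:\cP\to\mathbb R^m$, define
\[
\mathcal L(\lambda,f)=\Expect\sum_{j=1}^m\I(y=\lambda_j(p))\,e^{-f_j(p)}
=\Expect\sum_{j=1}^mq^\lambda_j(p)\,e^{-f_j(p)}.
\]
Let $\mathcal L_n(\lambda,f)$ be the sample average of the first sum. Put $G(q)=m(q_1\cdots q_m)^{1/m}$.

\begin{lemma}\label{lm: calibration}
Let $q\ge0$ with $\sum_lq_l\le1$, and let $\sum_lf_l=0$. Then $\Delta=\sum_lq_le^{-f_l}-G(q)$ is non-negative. If $f_i\le f_j$ and $q_i\ge q_j$, then
\[
\Delta\ge\tfrac12e^{-f_i}(q_i-q_j)^2.
\]
\end{lemma}

\begin{proof}
The numbers $x_l=q_le^{-f_l}$ have the same product as the $q_l$, so their sum is at least $G(q)$. For $i\ne j$, this remains true after $x_i$ and $x_j$ are both replaced by $\sqrt{x_ix_j}$. Hence
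\[
\Delta\ge(\sqrt{x_i}-\sqrt{x_j})^2\ge e^{-f_i}(\sqrt{q_i}-\sqrt{q_j})^2.
\]
Finally, $(\sqrt{q_i}+\sqrt{q_j})^2\le2$.
\end{proof}

If $i$ has the lowest score, then $e^{-f_i}\ge1$. There is no such bound near the top of the ranking. This is the difference between elimination and selection.

\subsection{Within Epoch}

Fix $\eps\in(0,1)$.

\begin{lemma}\label{lm: approximation}
There is a finite set $\mathcal F$ of scores such that
\[
\min_{f\in\mathcal F}\mathcal L(\lambda,f)\le\Expect G(q^\lambda)+3\eps\qquad\forall\lambda\in\Lambda.
\]
\end{lemma}

\begin{proof}
Choose $\theta>0$ so that adding $\theta$ to every coordinate of $q\in[0,1]^m$ raises $G(q)$ by at most $\eps$. Set
\[
f^\lambda_j=\log(q^\lambda_j+\theta)-\frac1m\sum_l\log(q^\lambda_l+\theta).
\]
Then $\sum_jq_j^\lambda e^{-f_j^\lambda}\le G(q^\lambda)+\eps$ and $|f_j^\lambda|\le b=\log(1+1/\theta)$. By (N), there is a finite $\Lambda_0\subset\Lambda$ such that each $\lambda$ differs from some $\lambda'\in\Lambda_0$ with probability at most $\eps e^{-b}$. For this pair, $\mathcal L(\lambda,f^{\lambda'})\le\Expect G(q^\lambda)+2\eps$.

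Each $f^{\lambda'}$ is an almost sure limit of uniformly bounded continuous functions whose coordinates add up to zero. Since $\cH$ is sufficiently rich, there is a score $f$ with $\Expect\max_j|e^{-f_j}-e^{-f_j^{\lambda'}}|\le\eps$. Let $\mathcal F$ contain one such score for each $\lambda'\in\Lambda_0$.
\end{proof}

The next lemma adapts an argument for two labels due to Bickel, Ritov and Zakai (2006) and Bartlett and Traskin (2007).

\begin{lemma}\label{lm: descent}
For $B\ge1$, there are $C$ and $T_0$, depending only on $\eps,B,m,\nu$, with the following property. Suppose that an epoch with lists $\lambda$ runs for $T\ge T_0$ periods without stopping early, and that $\mathcal L_n(\lambda,\Psi^T)>\eps$. Then $\alpha_t\le C$ for all $t\le T$, and
\[
\mathcal L_n(\lambda,\Psi^T)\le\mathcal L_n(\lambda,f)+\eps
\]
for every score $f$ of weight at most $B$.
\end{lemma}

\begin{proof}
In this proof, $y$ denotes the renumbered label. Write $L_t=\mathcal L_n(\lambda,\Psi^t)$ and $\delta_t=1-1/m-\err_t\ge0$. We have $L_0\le1$ and $L_t=Z_t(\alpha_t)L_{t-1}$, where
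\[
Z_t(\alpha)=(1-\err_t)e^{-\alpha(m-1)/m}+\err_t\,e^{\alpha/m}.
\]
The function $\log Z_t$ is convex, vanishes at $0$ and is minimized at $\alpha_t/\nu$. By Hoeffding's lemma, it is at most $-\alpha\delta_t+\alpha^2/8$, so its minimum is at most $-2\delta_t^2$. By convexity, $\log Z_t(\alpha_t)\le-2\nu\delta_t^2$. Since $L_T>\eps$, we obtain $Z_t(\alpha_t)>\eps$ for every $t$, and
\begin{equation}
\sum_{t=1}^T\delta_t^2\le\frac{\log(1/\eps)}{2\nu}.
\label{eq: edges}
\end{equation}
The value $Z_t(\alpha_t)$ tends to zero with $\err_t$, so $\err_t$ is bounded below by a positive constant. As $\alpha_t$ is a smooth function of $\err_t$ that vanishes when $\delta_t=0$, we have $\alpha_t\le C\delta_t\le C$.

Suppose that $L_T>\mathcal L_n(\lambda,f)+\eps$. For every $h\in\cH_m$,
\[
-(m-1)\delta_t\le\Expect_{d_t}\bigl[\I(h(p)=y)-1/m\bigr]\le\delta_t.
\]
The upper bound is the optimality of $h_t$. The lower bound follows because the expectations for the $m$ cyclic relabelings of $h$ add up to zero. Put $C'=(m-1)C$ and $U_t=B+C'\sum_{s\le t}\delta_s$. By Jensen's inequality,
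\[
e^{-\eps}\ge\frac{\mathcal L_n(\lambda,f)}{L_{t-1}}
=\Expect_{d_t}\exp\bigl(\Psi^{t-1}_y(p)-f_y(p)\bigr)\ge e^{-\delta_tU_{t-1}}.
\]
Thus $\delta_tU_{t-1}\ge\eps$. It follows that $U_t^2\ge U_{t-1}^2+2C'\eps$ and that
\[
\delta_t^2\ge\frac{\eps\delta_t}{U_{t-1}}\ge\frac{\eps}{C'}\log\frac{U_t}{U_{t-1}}.
\]
Summing gives $\sum_t\delta_t^2\ge(\eps/C')\log(\sqrt{2C'\eps T}/B)$. This contradicts \eqref{eq: edges} if $T_0$ is large enough.
\end{proof}

Let $B\ge1$ bound the weights of the scores in $\mathcal F$, and fix $T\ge T_0$. Let $\Psi$ be the final score of the epoch, and let $i(p)$ be the deleted rank. We claim that, almost surely, for all large $n$ and all $\lambda\in\Lambda$, at least one of the following holds:
\begin{align}
\Expect\, q^\lambda_{i(p)}(p)&\le2\eps,\label{eq: first}\\
\mathcal L(\lambda,\Psi)&\le\Expect G(q^\lambda)+6\eps.\label{eq: second}
\end{align}

Suppose that the epoch stops early or that $\mathcal L_n(\lambda,\Psi)\le\eps$. The sample frequency of the event $\{y=\lambda_{i(p)}(p)\}$ is zero in the first case. It is at most $\eps$ in the second, because $\Psi_{i(p)}(p)\le0$. This event is determined by $y$ and at most $S+T$ hypotheses, so (U) gives \eqref{eq: first}.

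Otherwise, Lemma \ref{lm: descent} applies. The losses of $\Psi$ and of the scores in $\mathcal F$ are bounded by $e^{CT+B}$. They are functions of $y$ and of a bounded number of hypotheses. By (U), their sample and population averages eventually differ by at most $\eps$. With $f$ from Lemma \ref{lm: approximation},
\[
\mathcal L(\lambda,\Psi)\le\mathcal L_n(\lambda,\Psi)+\eps\le\mathcal L_n(\lambda,f)+2\eps\le\mathcal L(\lambda,f)+3\eps,
\]
which gives \eqref{eq: second}.

In either case,
\begin{equation}
\Expect\Bigl[q^\lambda_{i(p)}(p)-\min_jq_j^\lambda(p)\Bigr]\le\sqrt{12\eps}.
\label{eq: elimination}
\end{equation}
Under \eqref{eq: first}, this is immediate. Under \eqref{eq: second}, apply Lemma \ref{lm: calibration} with $i=i(p)$ and $j$ a minimizer of $q_j^\lambda(p)$, and then the Cauchy--Schwarz inequality.

\subsection{Across Epochs}

Deleting rank $i$ lowers $\max_jq_j$ by at most $q_i-\min_jq_j$. By \eqref{eq: elimination}, an epoch therefore lowers $\Expect\max_{a\in\lambda(p)}\eta_a(p)$ by at most $\sqrt{12\eps}$. This quantity starts at the Bayes accuracy and ends at the accuracy of $\tau_S$.

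Choose $T_1$ for $S=0$, then $T_2$ for $S=T_1$, and so on. These lengths depend on $\eps$ and on the distribution, but not on $n$. With them, the accuracy of $\tau_S$ is almost surely within $(k-1)\sqrt{12\eps}$ of the Bayes accuracy for all large $n$. They are eventually among the $n^{k-1}$ candidates for validation. By Hoeffding's inequality, a union bound and the Borel--Cantelli lemma, validation selects a candidate whose accuracy is within $o(1)$ of the best, almost surely. Since $\eps$ is arbitrary, part (1) follows.

\subsection{A Single Epoch}

For parts (2) and (3), take $m=k$ and $\lambda(p)=A$, so that $q^\lambda=\eta$.

Suppose that $\min_a\eta_a>0$ almost surely. If $2\eps<\Expect\min_a\eta_a$, then \eqref{eq: first} is impossible. Hence $\Delta=\sum_a\eta_ae^{-\Psi_a}-G(\eta)$ has mean at most $6\eps$. Fix $\theta\in(0,1)$, and consider an observation with $\min_a\eta_a\ge\theta$ and $\Delta\le1$. Since $G(\eta)\le1$, every score is at least $-\log(2/\theta)$. The scores add up to zero, so each is at most $(k-1)\log(2/\theta)$. Apply Lemma \ref{lm: calibration} with $i$ a most likely label and $j$ the label selected by SAMME. Averaging over observations bounds the excess error by
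\[
\Prob\bigl(\min_a\eta_a<\theta\bigr)+6\eps+\sqrt{12\eps\,(2/\theta)^{k-1}}.
\]
This is arbitrarily small if we choose first $\theta$ and then $\eps$. Validation gives part (2).

Finally, suppose that the distribution is noise-free. Then $\min_a\eta_a=0$, and \eqref{eq: elimination} says that the first epoch deletes the correct label with probability at most $\sqrt{12\eps}$. For $j=1,\ldots,k-1$, consider the classifier that forecasts the $j$-th surviving label. The accuracies of these classifiers add up to at least $1-\sqrt{12\eps}$. Select $T$ and $j$ by validation. The weights are those of SAMME, and the output is a function of $h_1(p),\ldots,h_T(p)$, so the algorithm is neutral. This proves part (3). \qed

\end{document}
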